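\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fdd}{\stackrel{f.d.d.}{\longrightarrow}}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[teo]{Remark}

\begin{document}

\title{A short proof of the limit theorems for linear processes with
tapered Pareto innovations\thanks{\textit{MSC 2010 subject
classifications.} Primary 60F05, secondary 60G22, 60G52.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider partial sums of a linear process with filter
$a_j\sim j^{-\beta}$ and Pareto innovations of index $0<\alpha<2$, tapered
at the level $n^\gamma$. Paulauskas found Gaussian limits of their
finite-dimensional distributions under hard tapering and, for
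$\alpha\ne1$, stable limits under soft tapering. We obtain both results by
one dominated convergence argument, under his assumptions on the filter,
for all $\gamma<1/\alpha$ and all $\gamma>1/\alpha$, respectively. The Hurst
parameter and, in one case, the centering in the original statements have
to be corrected. For the filters of the Gaussian theorem, the argument also
gives the limit at $\gamma=1/\alpha$.
\end{abstract}

\section{Introduction and formulation of the results}

Linear processes with tapered innovations were introduced by Paulauskas
\cite{P19}. Tapered distributions describe quantities, such as seismic
moments, which obey a power law up to some high level and have a light tail
beyond it. For $0<\alpha<2$ and $b\ge1$, the tapered Pareto density used in
\cite{P19} is
\begin{equation}\label{density}
f_b(x)=\begin{cases}
0, & x<1,\\
\alpha x^{-\alpha-1}, & 1\le x\le b,\\
b^{-\alpha}e^{b-x}, & x>b.
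\end{cases}
\end{equation}
Take $b_n=n^\gamma$ with $\gamma>0$. Let $\zeta_j^{(n)}$, $j\in\Z$, be
independent random variables with density $f_{b_n}$, let $\mu_n$ be their
mean, and put $\xi_j^{(n)}=\zeta_j^{(n)}-\mu_n$. We study the
finite-dimensional distributions (f.d.d.) of
\[
\bar S_n(t)=\sum_{k=1}^{[nt]}X_k^{(n)},\quad 0\le t\le1,
\qquad\text{where}\quad
X_k^{(n)}=\sum_{j=0}^\infty a_j\xi_{k-j}^{(n)}.
\]
Throughout, the filter satisfies $a_j\sim j^{-\beta}$ and one of the
following conditions:
\begin{itemize}
\item[(i)] $1/2<\beta<1$ (positive memory);
\item[(ii)] $\beta>1$ and $\sum_j a_j\ne0$ (zero memory);
\item[(iii)] $\beta>1$ and $\sum_j a_j=0$ (negative memory).
\end{itemize}
We set $d=1-\beta$ in the cases (i) and (iii), and $d=0$ in the case (ii).

For innovations that do not depend on $n$, limit theorems for such sums go
back to Davydov \cite{Dav} (finite variance) and Astrauskas \cite{Ast}
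(infinite variance). For independent tapered summands, Chakrabarty and
Samorodnitsky \cite{CS} showed that hard tapering, here $\gamma<1/\alpha$,
leads to a Gaussian limit, and that soft tapering, $\gamma>1/\alpha$, leads
to a stable one. The two theorems of \cite{P19} extend this dichotomy to
linear processes. The purpose of this note is to give them one short proof.
We begin with hard tapering.

\begin{teo}\label{hard}
Let $0<\alpha<2$ and $0<\gamma<1/\alpha$. In the case (iii) assume that
$\beta<3/2$. Put $H=d+1/2+\gamma(2-\alpha)/2$. Then, for some constant
$A\ne0$,
\[
\{(An^H)^{-1}\bar S_n(t)\}\fdd\{B_{d+1/2}(t)\},
\]
where $B_{d+1/2}$ is fractional Brownian motion with Hurst parameter $d+1/2$.
\end{teo}

\begin{remark}\label{rem1}
This covers all parameter values in the Gaussian theorem of \cite{P19}, with
the same normalization. The further upper bounds on $\gamma$ imposed there
are not needed. In \cite{P19} (we always mean the arXiv text of 2019) the
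limit is stated to be $B_H$. That statement is false: by
Theorem~\ref{hard}, the variance of the limit is proportional to $t^{2d+1}$,
and $2d+1<2H$. The level $b_n$ does not depend on $t$, and it affects only
the normalization.
\end{remark}

For soft tapering we need some more notation. Put
\[
g_t(x)=(t-x)_+^d-(-x)_+^d,
\]
where $y_+^d$ means $y^d$ for $y>0$ and $0$ for $y\le0$. A L\'evy process
$L$, indexed by $\R$, has exponent $\psi$ if $Ee^{iuL(1)}=e^{\psi(u)}$. If
$L$ is centered with finite variance ($p=2$), or strictly $p$-stable, the
integral of $G\in L^p(\R)$ with respect to $L$ is defined and satisfies
\begin{equation}\label{integral}
E\exp\Big\{i\int G\,dL\Big\}=\exp\Big\{\int_\R\psi(G(x))\,dx\Big\}.
\end{equation}
As in \cite{P19}, for $\alpha\ne1$ let $L_\alpha$ have exponent
$-|u|^\alpha(1+i\tan(\pi\alpha/2)\sign u)$. The process
$\int g_t\,dL_\alpha$ is the linear fractional stable motion
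$Y(\alpha,\beta,t)$ of \cite{P19} in the cases (i) and (iii), and it is
$L_\alpha(t)$ in the case (ii).

\begin{teo}\label{soft}
Let $1/\beta<\alpha<2$, $\alpha\ne1$, and $\gamma>1/\alpha$. In the case
(iii) assume that $\beta<1+1/\alpha$. Put $H=d+1/\alpha$. Then, for some
constant $A\ne0$,
\[
\{(An^H)^{-1}(\bar S_n(t)+M_n(t))\}\fdd\Big\{\int g_t\,dL_\alpha\Big\}.
\]
Here $M_n=0$, except in the case (ii) with $\alpha<1$, where
$M_n(t)=[nt]\,\mu_n\sum_j a_j$.
\end{teo}

\begin{remark}\label{rem2}
This covers all parameter values in the stable theorem of \cite{P19}, which
in the case (iii) requires $\gamma>1/\alpha+(\beta-1)/(\alpha\beta-1)$. The
term $M_n$ is missing in \cite{P19}, but it is necessary. In the exceptional
case, formula (\ref{moments}) below with $r=1$ shows that $n^{-H}|M_n(1)|$
is of order $n^{(1-\alpha)(\gamma-1/\alpha)}$. Hence, by
Theorem~\ref{soft}, $n^{-H}|\bar S_n(1)|\to\infty$ in probability.
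\end{remark}

A few additional lines give the limit under intermediate tapering, which is
stated as an open problem in \cite{P21b,P22}.

\begin{teo}\label{middle}
Let $0<\alpha<2$ and $\gamma=1/\alpha$. In the case (iii) assume that
$\beta<3/2$. Put $H=d+1/\alpha$. Then, for some constant $A\ne0$,
\[
\{(An^H)^{-1}\bar S_n(t)\}\fdd\Big\{\int g_t\,d\Lambda\Big\},
\]
where $\Lambda$ is the centered L\'evy process without Gaussian part whose
L\'evy measure has density $\alpha z^{-\alpha-1}$ on $(0,1)$, a unit atom
at $1$, and no other mass.
\end{teo}

Theorems \ref{hard} and \ref{soft} are not claimed as new results. According
to the accounts in \cite{P21b,P22}, on which we rely here, the gaps in the
range of $\gamma$, apart from the point $1/\alpha$, were closed in
\cite{P21a,PD}. A mistake in \cite{P19} is also acknowledged in \cite{P21b},
and we claim no priority for Remarks \ref{rem1} and \ref{rem2}. Gaussian
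limits for linear processes with truncated innovations appear already in
\cite{BM}.

The earlier proofs treat hard and soft tapering by different methods. In
\cite{P19} the Gaussian theorem rests on a case-by-case computation of the
variance, followed by Lyapunov's theorem; \cite{P21a} uses Lyapunov
fractions of order $2+\delta$. The stable theorem of \cite{P19} starts from
the theorem of \cite{Ast} for the untapered process, which is extended in
\cite{PD}. The tapered process is coupled with the untapered one, and a
fractional moment of the difference is estimated, its order being chosen
separately in each case.

Our proof uses none of these steps, and no limit theorem other than the
continuity theorem for characteristic functions. Its main point is the bound
(\ref{psi}) on the characteristic function of one tapered innovation. This
bound holds for all arguments and uniformly in $n$, so we can pass to the
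limit directly in the characteristic function of the tapered sum. The three
types of memory are distinguished only in checking the asymptotics of
$a_0+\dots+a_m$.

\begin{remark}
The other ingredients are known, and we include their short proofs. Viewing
the weights of a sum as a step function is a standard device; see \cite{KM}
and \cite[Proposition 14.3.2]{GKS}. Pointwise convergence and domination of
these step functions, as in Proposition~\ref{filter}, are used for untapered
innovations in \cite{PD} and \cite[Section 2.2]{P22}. The moment asymptotics
(\ref{moments}) are in \cite{P19}, and inequality (\ref{product}) comes from
textbook proofs of the central limit theorem.
\end{remark}

\section{Proofs}

The letter $C$ denotes positive constants that do not depend on $n$ or on
the variables $m,u,v,x,z$. Put
\[
p=2,\quad q_n=(nb_n^{2-\alpha})^{1/2}\quad\text{if }\gamma\le1/\alpha;
\qquad
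p=\alpha,\quad q_n=n^{1/\alpha}\quad\text{if }\gamma>1/\alpha.
\]
In all three theorems $n^H=n^dq_n$, and the assumptions on $\beta$ say that
\begin{equation}\label{cond}
p\beta>1,\qquad pd>-1.
\end{equation}
We center the innovations only when $p>1$. That is, we put $\varepsilon=1$
if $p>1$, $\varepsilon=0$ if $p<1$, and
$\eta_j^{(n)}=\zeta_j^{(n)}-\varepsilon\mu_n$. Let $s_m=a_0+\dots+a_m$, with
$s_m=0$ for $m<0$. Then
\begin{equation}\label{T}
T_n(t):=\sum_{k=1}^{[nt]}\sum_{j=0}^\infty a_j\eta^{(n)}_{k-j}
=n^d\sum_{j\in\Z}g_{n,t}(j/n)\,\eta_j^{(n)},
\qquad
g_{n,t}(x):=\frac{s_{[nt]-\lceil nx\rceil}-s_{-\lceil nx\rceil}}{n^d}.
\end{equation}
If $\varepsilon=1$, the series converge in $L^2$ and $T_n=\bar S_n$. If
$\varepsilon=0$, then $\beta>1$, the series converge in $L^1$, and
$T_n(t)=\bar S_n(t)+[nt]\mu_n\sum_ja_j=\bar S_n(t)+M_n(t)$. So each theorem
is a statement about $n^{-H}T_n$. We need one fact about the filter and one
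about the innovations.

\begin{prop}\label{filter}
Let $c=1/(1-\beta)$ in the cases (i) and (iii), and $c=\sum_ja_j$ in the
case (ii). Fix $t\in[0,1]$. Then $g_{n,t}(x)\to c\,g_t(x)$ for $x\ne0,t$.
Under (\ref{cond}), the function $\sup_n|g_{n,t}|^p$ is integrable on $\R$.
\end{prop}

\begin{proof}[Proof of Proposition \ref{filter}]
We have $s_m\sim cm^d$. In the case (i) this follows by summing
$a_j\sim j^{-\beta}$, in (ii) it is the definition of $c$, and in (iii) it
follows from $s_m=-\sum_{j>m}a_j$. In particular, $|s_m|\le C(m+2)^d$ for
$m\ge0$.

Let $x\ne t$ and $m=[nt]-\lceil nx\rceil$. Since $t-x<(m+2)/n\le t-x+2/n$,
we obtain
\[
n^{-d}s_m\to c\,(t-x)_+^d,
\qquad\text{and}\qquad
n^{-d}|s_m|\le C(1+|t-x|^d)\quad\text{if }|x|\le1.
\]
The same holds with $0$ in place of $t$. This proves the convergence and,
since $pd>-1$, the integrability over $[-1,1]$. For $x>1$ we have
$g_{n,t}(x)=0$. For $x<-1$, the number $n^dg_{n,t}(x)$ is a sum of at most
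$n$ coefficients $a_j$, all with $j>n|x|$. Hence
$|g_{n,t}(x)|\le Cn^{1-\beta-d}|x|^{-\beta}\le C|x|^{-\beta}$, which
suffices because $p\beta>1$.
\end{proof}

\begin{prop}\label{innov}
Let $\gamma<1/\alpha$, or let $\gamma>1/\alpha$ and $\alpha\ne1$. The
functions $\psi_n(u)=n\big(E\exp\{iu\eta_0^{(n)}/q_n\}-1\big)$ satisfy
\begin{equation}\label{psi}
|\psi_n(u)|\le C|u|^p\quad\text{for all }n\text{ and }u,
\qquad
\psi_n(u_n)\to\psi(u)\quad\text{whenever }u_n\to u.
\end{equation}
If $\gamma<1/\alpha$, then $\psi(u)=-u^2/(2-\alpha)$. If $\gamma>1/\alpha$,
then $\psi$ is the exponent of $-\kappa^{1/\alpha}L_\alpha$, where
$\kappa=\Gamma(1-\alpha)\cos(\pi\alpha/2)>0$.
\end{prop}

\begin{proof}[Proof of Proposition \ref{innov}]
We omit the indices of $b$, $q$, $\mu$, $\zeta$ and $\eta$.

\emph{Hard tapering.} For $r>\alpha$, (\ref{density}) gives
\begin{equation}\label{moments}
E\zeta^r=\frac{\alpha(b^{r-\alpha}-1)}{r-\alpha}
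+b^{r-\alpha}\int_0^\infty\Big(1+\frac yb\Big)^re^{-y}\,dy
\sim\frac{r}{r-\alpha}\,b^{r-\alpha}.
\end{equation}
Taking $\max(1,\alpha)<r<2$, we see that
$\mu^2\le(E\zeta^r)^{2/r}=o(b^{2-\alpha})$. Therefore
\begin{equation}\label{sigma}
\sigma_n^2:=nE(\eta/q)^2\to\frac{2}{2-\alpha},
\qquad
nE|\eta/q|^3\le8nE(\zeta/q)^3\le C(b^\alpha/n)^{1/2}.
\end{equation}
Since $E\eta=0$, Taylor's formula yields
\begin{equation}\label{taylor}
|\psi_n(u)|\le\sigma_n^2u^2/2,
\qquad
|\psi_n(u)+\sigma_n^2u^2/2|\le C|u|^3(b^\alpha/n)^{1/2}.
\end{equation}
As $b^\alpha/n\to0$, this proves (\ref{psi}).

\emph{Soft tapering.} Let $\theta$ be a Pareto variable,
$P(\theta>x)=x^{-\alpha}$ for $x\ge1$. Put $h(x)=x$ for $1\le x\le b$ and
$h(x)=b+\alpha\ln(x/b)$ for $x>b$. Then $0<h(x)\le2x$. Moreover,
$h(\theta)$ has the law of $\zeta$, because
$P(h(\theta)>y)=b^{-\alpha}e^{b-y}$ for $y\ge b$. Let
$\nu(dz)=\alpha z^{-\alpha-1}dz$ on $(0,\infty)$. Since $q^\alpha=n$, the
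law of $\theta/q$ is the restriction of $\nu/n$ to $[1/q,\infty)$. With
$K(v)=e^{iv}-1-i\varepsilon v$, and using $\varepsilon E\eta=0$, we get
\begin{equation}\label{repr}
\psi_n(u)=\int K(uy_n(z))\,\nu(dz),
\qquad
y_n(z)=\begin{cases}(h(qz)-\varepsilon\mu)/q,& qz\ge1,\\
0,& qz<1.\end{cases}
\end{equation}
The numbers $\varepsilon\mu$ are bounded, since for $\alpha>1$ we have
$\mu\le2E\theta<\infty$. Hence $|y_n(z)|\le Cz$. Also $y_n(z)\to z$, because
$q\to\infty$ and $b/q\to\infty$. The inequality
$|K(v)|\le2\min(|v|^\varepsilon,|v|^{1+\varepsilon})$ now bounds the
integrand in (\ref{repr}) by
\[
C\min(|uz|^\varepsilon,|uz|^{1+\varepsilon}).
\]
This function of $z$ is $\nu$-integrable, as
$\varepsilon<\alpha<1+\varepsilon$, and by scaling its integral equals
$C|u|^\alpha$. This is the bound in (\ref{psi}). If $u_n\to u$, the same
majorant, with $\sup_n|u_n|$ in place of $u$, gives by dominated convergence
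\[
\psi_n(u_n)\to\int K(uz)\,\nu(dz)
=-\kappa|u|^\alpha\big(1-i\tan(\pi\alpha/2)\sign u\big).
\]
The last equality is the classical integral
$\int_0^\infty K(z)z^{-\alpha-1}dz=\Gamma(-\alpha)e^{-i\pi\alpha/2}$; see
\cite[Lemma 14.11]{Sato}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{hard} and \ref{soft}]
Fix $t_1,\dots,t_k\in[0,1]$ and $\lambda_1,\dots,\lambda_k\in\R$, and put
\[
G_n=\sum_l\lambda_lg_{n,t_l},\qquad
G=c\sum_l\lambda_lg_{t_l},\qquad
w_{n,j}=\frac1n\,\psi_n(G_n(j/n)).
\]
By (\ref{T}) and independence,
\[
\Phi_n:=E\exp\Big\{in^{-H}\sum_l\lambda_lT_n(t_l)\Big\}
=\prod_{j\in\Z}(1+w_{n,j}).
\]
Each $w=w_{n,j}$ satisfies $|1+w|\le1$. Hence $\operatorname{Re}w\le0$, so
that $|e^w|\le1$ and $|e^w-1-w|\le|w|^2$. Replacing the factors one at a
time, we obtain
\begin{equation}\label{product}
\Big|\Phi_n-\exp\sum_jw_{n,j}\Big|\le\sum_j|w_{n,j}|^2.
\end{equation}
By the two propositions, $\psi_n(G_n(x))\to\psi(G(x))$ almost everywhere,
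with the integrable majorant $C\sup_n|G_n(x)|^p$. Also
$n^{-1}|\psi_n|^2\le2|\psi_n|$. Since $G_n$ is constant on each interval
$((j-1)/n,j/n]$, dominated convergence gives
\[
\sum_jw_{n,j}=\int\psi_n(G_n)\,dx\to\int\psi(G)\,dx,
\qquad
\sum_j|w_{n,j}|^2=\int\frac{|\psi_n(G_n)|^2}{n}\,dx\to0.
\]
Thus $\Phi_n\to\exp\int\psi(G)\,dx$. By (\ref{integral}) and the continuity
theorem,
\begin{equation}\label{limit}
\{n^{-H}T_n(t)\}\fdd\Big\{c\int g_t\,dL\Big\},
\end{equation}
where $L$ is the L\'evy process with exponent $\psi$.

For $\gamma>1/\alpha$ this is Theorem \ref{soft}, with
$A=-c\kappa^{1/\alpha}$. For $\gamma<1/\alpha$, $L$ is a Brownian motion with
$EL(1)^2=2/(2-\alpha)$. The limit is then centered Gaussian and vanishes at
$t=0$, and a linear change of variable gives
$\|g_t-g_s\|_2^2=|t-s|^{2d+1}\|g_1\|_2^2$. So the limit is $AB_{d+1/2}$ with
$A=c\|g_1\|_2\sqrt{2/(2-\alpha)}$, which proves Theorem \ref{hard}.
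\end{proof}

\begin{proof}[Proof of Theorem \ref{middle}]
The derivation of (\ref{limit}) used the law of the innovations only through
(\ref{psi}). It is therefore enough to check (\ref{psi}) with
$p=2$, $\varepsilon=1$, and $\psi(u)=\int K(u\min(z,1))\,\nu(dz)$, the
exponent of $\Lambda$; then $A=c$.

Now $q=b=n^{1/\alpha}$, so (\ref{moments})--(\ref{repr}) all remain valid,
and (\ref{taylor}) gives the bound in (\ref{psi}). Since $\mu=o(b)$, we have
$y_n(z)\to\min(z,1)$. By (\ref{sigma}),
\[
\int y_n^2\,d\nu=\sigma_n^2\to\frac2{2-\alpha}=\int\min(z,1)^2\,\nu(dz).
\]
If $u_n\to u$, then $|K(u_ny_n)|\le Cy_n^2$. The dominated convergence
theorem holds for majorants that converge pointwise and whose integrals
converge to the finite integral of their limit \cite[Theorem 1.21]{Kal}.
Applied to (\ref{repr}), it gives $\psi_n(u_n)\to\psi(u)$.
\end{proof}

\end{document}
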